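# Determining the length of regular summaries: how many parameters make a log-likelihood concave

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ran and Hu introduced *regular summaries*, coordinates in which the Kullback–Leibler divergence has a positive definite Hessian, in order to study identifiability outside exponential families. We ask which models have such a summary on a convex domain, and how long it must be. First, we consider smooth models on a closed parameter ball, with an atomless sample space and bounded log-likelihood derivatives. Such a model embeds exactly in a finite-dimensional family of probability densities with strongly concave log-likelihood if and only if it is globally identifiable and has nonsingular Fisher information. Second, we consider smooth, radial, unimodal location models with density proportional to $e^{-V(z-\theta)}$, where $V$ has bounded derivatives, $rV'(r)\ge a>k$ for large $r$, and $\theta$ ranges over a ball of diameter $L\ge2$ in $\mathbb R^k$. The minimal length has the order of
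$$Q(L)=1+\max_{2\le r\le L}\frac{\log r}{\log\big(2+V(r)/\log r\big)}.$$
It is asymptotic to $kQ(L)$ when both $V(r)/\log r$ and $Q(L)$ tend to infinity. In particular, for the Cauchy location model, order $\log L$ parameters are necessary and sufficient.

**Keywords:** Identifiability; Regular summary; Kullback–Leibler divergence; Concave log-likelihood; Heavy tails

## 1. Introduction

Convexity gives a direct route from local information to global uniqueness. If the *Kullback–Leibler divergence* (KLD) from the true distribution is strictly convex in some coordinates, then those coordinates are identifiable and the expected log-loss has no spurious minimum. Ran and Hu [1] call such coordinates a *regular summary*. A summary may be longer than the original parameter vector, as the natural parameter of a curved exponential family is.

The notion was meant to reach beyond exponential families. However, both examples to which it is applied in [1] are Gaussian, and its existence is not discussed. This suggests a question: *which models have a regular summary, and how many coordinates does it need?*

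The closest earlier work falls into three groups.

(a) *Concavity without added parameters.* Pratt [2] and Burridge [3] gave concave parameterizations of regression likelihoods with log-concave noise. Heavy tails behave differently. For example, the number of spurious maxima of the Cauchy location likelihood is asymptotically Poisson with mean $1/\pi$ [4].

(b) *Geodesic convexity.* Several heavy-tailed negative log-likelihoods are convex along geodesics of a curved parameter space [5,6]. This does not provide Euclidean coordinates in which they are convex.

(c) *Surrogates and approximations.* The dimension of consistent convex surrogate losses is studied in [7,8], and approximation by growing exponential families in [9]. Neither requires the likelihood of the given model to be preserved exactly.

We require exact preservation, and every member of the enlarged family must be a probability density on the original sample space. We know of no earlier general existence theorem or sharp dimension estimate for this problem. Our results are the following.

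(1) For smooth models on a ball, with bounded log-likelihood derivatives and an atomless sample space, global identifiability and nonsingular Fisher information suffice for a regular summary. The log-likelihood of every observation can even be made strongly concave (Theorem 2).

(2) For the radial location models of Definition 3, we determine the minimal length up to constants. We also determine its leading constant when the tails are lighter than every power and the length is unbounded (Theorem 3 and Table 1).

The lower bound uses only convexity of the KLD, while the upper bound gives concavity for every sample. These two requirements therefore cost the same order of parameters.

Section 2 gives definitions and Section 3 treats existence. Sections 4 and 5 prove the matching bounds. Section 6 concludes.

## 2. Models and definitions

Let $p(z,\theta)$, $\theta\in\Theta\subset\mathbb R^k$, be probability densities with respect to a $\sigma$-finite measure $dz$. Write $\ell_z(\theta)=-\log p(z,\theta)$. A family of functions indexed by $z$ is *uniformly smooth* if each derivative of order at least one is bounded on compact sets, uniformly in $z$.

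**Definition 1.** A *regular summary of length $q$* consists of an open convex set $S\subset\mathbb R^q$, probability densities $g(z,s)$ for $s\in S$, and a map $\mathbf s:\Theta\to S$ such that:

(i) $g(\cdot,\mathbf s(\theta))=p(\cdot,\theta)$ for all $\theta\in\Theta$;

(ii) for every $s_0\in S$, the function $KL(s_0,s)=\int g(z,s_0)\log\frac{g(z,s_0)}{g(z,s)}\,dz$ is finite and $C^2$ in $s$, with positive definite Hessian throughout $S$.

The summary is *strong* if $\mathbf s$ is a smooth injective immersion and the functions $-\log g(z,\cdot)$ are uniformly smooth, with Hessians $\succeq cI$ for a constant $c>0$. This last property implies (ii).

**Remark.** The domain of the summary is left implicit in [1]. A convex domain, and positivity of the Hessian away from $s_0$, are what Lemma 1 of [1] requires. Condition (ii) makes $s\mapsto g(\cdot,s)$ injective, so the model is globally identifiable exactly when $\mathbf s$ is injective. Full Jacobian rank alone does not ensure this: the summary in Example 4 of [1] is symmetric in its two parameters. We do not use the rank criterion of [1].

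**Definition 2.** A model has *bounded scores* if $\Theta$ is a closed ball, the measure $dz$ is atomless, and the model extends to a larger concentric closed ball $\Theta'$ on which $p>0$ and the functions $\ell_z$ are uniformly smooth.

We use the affinity $\mathcal A(\theta,\theta')=\int\sqrt{p(z,\theta)p(z,\theta')}\,dz$. It satisfies $KL\ge2(1-\mathcal A)\ge TV^2$, where $TV$ is the total variation distance. For a probability measure $\lambda$ on $\Theta$, Jensen's inequality gives
$$\int e^{-\int\ell_z\,d\lambda}\,dz\le\int\Big(\int\sqrt{p(z,\theta)}\,d\lambda\Big)^2dz=\iint\mathcal A\,d\lambda\,d\lambda. \tag{1}$$

**Definition 3.** Fix $a>k$ and $M\ge1$. The class $\mathcal V(k,a,M)$ consists of the smooth radial functions $V$ on $\mathbb R^k$, also written $V(r)$ with $r=|z|$, such that:

- $V(0)=0$, $V$ is nondecreasing in $r$, and $rV'(r)\ge a$ for $r\ge M$;
- each derivative of order at least one is bounded, and those of orders one to three are bounded by $M$.

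The associated *location model* is $p(z,\theta)=p_0(z-\theta)$, where $p_0=c_Ve^{-V}$ and $\Theta$ is a closed ball of diameter $L\ge2$. We write $q(L)$ and $q^*(L)$ for the minimal lengths of a regular and of a strong regular summary, and set
$$Q(L)=1+\max_{2\le r\le L}\frac{\log r}{\log(2+V(r)/\log r)}. \tag{2}$$

None of these models is a curved exponential family. Otherwise the local translates of $V$ would span a finite-dimensional space, and $t\mapsto V(te_1)$ would solve a linear differential equation with constant coefficients. Its derivative, being bounded and odd, would be a finite sum of sines. Then $V$ would be bounded, which is false.

## 3. Existence criterion for stochastic models

Convex functions can always be interpolated at points in convex position. The difficulty here is normalization: lowering the negative log-likelihood to make it convex adds probability mass, and dividing by the total mass may destroy convexity. We therefore track the least mass that convexity forces.

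For a smooth map $\gamma:\Theta'\to\mathbb R^n$, put $\Gamma=\gamma(\Theta)$ and $K=\operatorname{conv}\Gamma$. A probability measure $\lambda$ on $\Theta$ *represents* $s\in K$ if $\int\gamma\,d\lambda=s$. Define
$$E_z(s)=\min\Big\{\int\ell_z\,d\lambda:\ \lambda\text{ represents }s\Big\},\qquad Z(s)=\int e^{-E_z(s)}\,dz. \tag{3}$$
Each $E_z$ is convex and lower semicontinuous. If $\gamma$ is a strong regular summary, then $g(z,s)\ge e^{-E_z(s)}$, so $Z\le1$. We show that a strict form of this necessary condition is sufficient. The first lemma will be used to restore missing mass.

**Lemma 1.** *Let $\Gamma$ be a compact subset of a smooth submanifold $\Gamma'$ of the unit sphere in $\mathbb R^n$. Put $K=\operatorname{conv}\Gamma$ and $\rho(s)=1-|s|^2$. Suppose that $D$ is smooth near $K$ and positive on $K\setminus\Gamma$, and that $D-c\rho$ and its gradient vanish on $\Gamma'$ for some $c>0$. Then, near $K$, $D$ is a finite sum*
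$$D=\sum_i\rho_ih_i, \tag{4}$$
*where all functions are smooth, $\nabla^2\rho_i\preceq-I$, $\rho_i=0$ on $\Gamma$, and $h_i$ is positive and log-concave.*

**Proof.** Let $\pi$ be the nearest-point projection onto $\Gamma'$. Let $w$ be a compactly supported smooth map equal to $s-\pi(s)$ near $\Gamma$. Taylor's formula gives $D-c\rho=\sum_{i=1}^nw_iw_i'$ near $\Gamma$, with smooth functions $w_i'$ vanishing on $\Gamma$.

Choose $\tau>0$ with $\nabla^2(\rho\pm\tau w_i)\preceq-I$. Choose a cutoff $0\le\zeta\le1$, equal to one near $\Gamma$, and supported where the Taylor identity holds and $|w_i'|\le c\tau/(2n)$. Since $\rho$ and $D$ are positive on $K\setminus\Gamma$, the function $h=c\zeta+(1-\zeta)D/\rho$ is smooth, positive and at least $c\zeta$ near $K$. Then
$$D=\sum_{i=1}^n\sum_{\pm}(\rho\pm\tau w_i)\Big(\frac h{2n}\pm\frac{\zeta w_i'}{2\tau}\Big),$$
and every second factor is positive.

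It remains to split a positive smooth function $f$, on a compact convex neighborhood of $K$, into finitely many log-concave ones. Take $\Lambda>0$ with $\nabla^2\log f\preceq\Lambda I$. Riemann sums of a Gaussian integral give a finite sum $\Sigma(s)=\sum_jc_je^{-\Lambda|s-s_j|^2}$, with $c_j>0$, arbitrarily close to $1$ in $C^2$. The functions $fc_je^{-\Lambda|s-s_j|^2}/\Sigma$ are then log-concave and sum to $f$. □

**Theorem 1.** *Suppose that the model has bounded scores and that $\gamma:\Theta'\to\mathbb R^n$ is a smooth injective immersion. Assume:*

(A) *$Z(s)<1$ for all $s\in K\setminus\Gamma$.*

(B) *There are affine functions $F_{z,\theta}$ on $\mathbb R^n$ with $F_{z,\theta}(\gamma(\theta))=0$. Their coefficients are measurable in $z$, and are bounded uniformly in $z$ together with each $\theta$-derivative. With $\bar F_\theta=\int p(z,\theta)F_{z,\theta}\,dz$, there is $c>0$ such that for all $\theta,\theta'\in\Theta'$,*
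$$F_{z,\theta}(\gamma(\theta'))\le\ell_z(\theta')-\ell_z(\theta),\qquad \bar F_\theta(\gamma(\theta'))\ge c|\theta'-\theta|^2. \tag{5}$$

*Then the model has a strong regular summary of length $n+1$.*

**Proof.** Append the coordinate $(R^2-|\gamma|^2)^{1/2}$, with $R$ large, and divide by $R$. Condition (B) persists. By the second inequality in (5), only a point mass can represent a point of the old $\Gamma$. Adding a coordinate can only raise the envelopes, so (A) also persists. We may thus assume $|\gamma|=1$. Put
$$\rho(s)=1-|s|^2,\qquad \rho_\theta(s)=2-2\gamma(\theta)\cdot s\ge\rho(s).$$

(1) *Extension near the model.* Choose $\varepsilon>0$ with $\bar F_\theta\ge3\varepsilon\rho_\theta$ on $\gamma(\Theta')$ for all $\theta$. Define
$$A_{z,\theta}=\ell_z(\theta)+F_{z,\theta}-\bar F_\theta+2\varepsilon\rho_\theta,\qquad U_z=\max_{\theta\in\Theta'}A_{z,\theta}.$$
Then
$$A_{z,\theta}(\gamma(\theta'))\le\ell_z(\theta')-\varepsilon|\gamma(\theta')-\gamma(\theta)|^2,$$
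with equality at $\theta=\theta'$. Hence the $U_z$ are convex and uniformly Lipschitz, and $U_z\circ\gamma=\ell_z$. At points of $\Gamma$ the maximum is unique, interior and nondegenerate, uniformly in $z$. By the implicit function theorem, the $U_z$ are uniformly smooth on a common neighborhood of $\Gamma$, and $\nabla U_z(\gamma(\theta))=\nabla A_{z,\theta}$ there.

Let $\lambda$ represent $s$, with mean $\bar\theta$ and total variance $\sigma^2$. Taylor's formula gives $|s-\gamma(\bar\theta)|\le C\sigma^2$. Also,
$$\rho(s)=\tfrac12\iint|\gamma(\theta)-\gamma(\theta')|^2d\lambda\,d\lambda\ge c'\sigma^2.$$
Thus $(F_{z,\bar\theta}-\bar F_{\bar\theta})(s)$ is $O(\rho(s))$, and it has mean zero under $p(\cdot,\bar\theta)$. From $U_z\ge A_{z,\bar\theta}$ we obtain $\rho_0>0$ such that
$$\int e^{-U_z(s)+\varepsilon\rho(s)}dz\le(1+C\rho(s)^2)e^{-\varepsilon\rho(s)}<1\quad\text{if }s\in K,\ 0<\rho(s)\le\rho_0. \tag{6}$$

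(2) *Extension away from the model.* The convex, $j$-Lipschitz functions
$$E_z^j(s)=\min_{s'\in K}\{E_z(s')+j|s-s'|\}-1/j$$
increase to $E_z$ on $K$. Fix $\theta_1\in\Theta$. Since $E_z^j\ge\ell_z(\theta_1)-C$, the integrals $\int e^{-E_z^j(s)}dz$ are continuous and decrease to $Z(s)$. By (A) and compactness, there are $j$ and $0<\varepsilon'\le\varepsilon$ with $\int e^{-E_z^j+\varepsilon'\rho}dz<1$ on $K\cap\{\rho\ge\rho_0\}$. Set
$$\Psi_z=\max(U_z,E_z^j)-\varepsilon'\rho.$$
Together with (6), this gives $\int e^{-\Psi_z}dz<1$ on $K\setminus\Gamma$. On $\Gamma$ we have $E_z^j\le U_z-1/j$, so the maximum equals $U_z$ on a common neighborhood of $\Gamma$.

We now apply a standard smoothing (cf. [10]). Take a cutoff $0\le\chi\le1$, equal to one near $\Gamma$ and supported where the $\Psi_z$ are uniformly smooth. With an even mollifier $\varphi$, put
$$\Phi_z=\chi\Psi_z+(1-\chi)(\Psi_z*\varphi).$$
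We have $\nabla^2(\Psi_z*\varphi)\succeq2\varepsilon'I$, and $\chi(\Psi_z-\Psi_z*\varphi)$ is uniformly $C^2$-small when $\varphi$ is narrow. So we may take the $\Phi_z$ uniformly smooth with $\nabla^2\Phi_z\succeq\varepsilon'I$. Convexity gives $\Phi_z\ge\Psi_z$.

Consequently $D=1-\int e^{-\Phi_z}dz$ is smooth and positive on $K\setminus\Gamma$. At $\gamma(\theta)$, for $\theta$ near $\Theta$,
$$D=0,\qquad\nabla D=\int p(z,\theta)\nabla\Phi_z\,dz=(2\varepsilon-\varepsilon')\nabla\rho.$$

(3) *Normalization.* Apply Lemma 1 to $D$. Each $\rho_i$ is nonnegative on $K$ by concavity. Since $dz$ is atomless, for small $\tau>0$ there are disjoint sets $B_i$, each of probability $\tau$ under $p(\cdot,\theta_1)$. Define
$$g(z,s)=e^{-\Phi_z(s)}+\tau^{-1}p(z,\theta_1)\sum_i\mathbf 1_{B_i}(z)\rho_i(s)h_i(s). \tag{7}$$
By (4), $g$ integrates to one, and it agrees with $p$ on $\Gamma$. For $z\in B_i$,
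$$\frac{g(z,s)}{p(z,\theta_1)h_i(s)}=\frac{e^{\ell_z(\theta_1)-\Phi_z(s)}}{h_i(s)}+\frac{\rho_i(s)}\tau.$$
The first term on the right is bounded in $C^2$ and bounded away from zero, independently of $z$ and $\tau$. Fix $\tau$ so small that the right side has Hessian $\preceq-I$. On a sufficiently small open convex neighborhood $S$ of $K$, the right side lies between two positive constants, so its logarithm is strongly concave.

Since $h_i$ is log-concave, $\log g(z,\cdot)$ is strongly concave for $z\in B_i$. For all other $z$ it equals $-\Phi_z$. All bounds are uniform in $z$, so $\mathbf s=\gamma$ is a strong regular summary. □

**Theorem 2.** *A model with bounded scores has a strong regular summary if and only if it is globally identifiable and its Fisher information matrix is nonsingular throughout $\Theta$.*

**Proof.** (1) For necessity. The maps $\mathbf s$ and $s\mapsto g(\cdot,s)$ are injective. The Fisher information is $J^THJ$, where $J$ is the Jacobian of $\mathbf s$ and $H$ is the positive definite Hessian of the KLD.

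(2) For sufficiency. The map $\theta\mapsto\sqrt{p(\cdot,\theta)}\in L^2$ is a smooth injective immersion on $\Theta$. After shrinking $\Theta'$, we therefore have $1-\mathcal A(\theta,\theta')\ge c|\theta-\theta'|^2$ on $\Theta'$.

There are polynomials $P_z$ of a common degree $m\ge2$, with bounded nonconstant coefficients, such that $r_z=\ell_z-P_z$ satisfies $\|\nabla^2r_z\|\le c$ on $\Theta'$. For example, use Bernstein polynomials of a cutoff of $\ell_z-\ell_z(\theta_1)$. Let $\gamma$ list the monomials of degrees $1$ to $m$.

Measures representing the same $s$ have the same mean and the same total variance $\sigma^2$. Their integrals of $\ell_z$ thus differ by at most $c\sigma^2$. By (1),
$$Z(s)\le e^{c\sigma^2}(1-2c\sigma^2)<1\quad\text{if }\sigma>0,$$
which is (A). For (B), take
$$F_{z,\theta}(\gamma(\theta'))=P_z(\theta')-P_z(\theta)+\nabla r_z(\theta)\cdot(\theta'-\theta)-\tfrac c2|\theta'-\theta|^2.$$
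This is at most $\ell_z(\theta')-\ell_z(\theta)$, and falls short of it by at most $c|\theta'-\theta|^2$. Since $KL\ge2c|\theta'-\theta|^2$, (5) holds and Theorem 1 applies. □

**Example 1.** Consider a multiple-output regression $y=f(x,\theta)+\epsilon$, such as a generalized constraint model [1]. Let $f$ be smooth, let $x$ have a fixed compactly supported distribution, and let $\epsilon$ be Student noise. On a closed parameter ball the scores are bounded. If the model is identifiable with nonsingular information, it is an exact submodel of a finite-dimensional family with strongly concave log-likelihood.

## 4. Lower bound for location models

Theorem 2 gives no useful bound on the length. We now turn to the models of Definition 3. Unless stated otherwise, positive constants $c,C$ depend only on $(k,a,M)$. Let $\xi$ have density $p_0$. The definition gives
$$V(r)\ge a\log(1+r)-C,\qquad c\le c_V\le C,\qquad \Pr(|\xi|>r)\le Cr^{k-a}. \tag{8}$$
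Testing with the half-space that bisects two parameters gives $TV\ge c\min(1,|\theta-\theta'|)$. Hence
$$1-\mathcal A(\theta,\theta')\ge c\min(1,|\theta-\theta'|^2). \tag{9}$$
We call $V$ *intermediate* if $V(r)/\log r\to\infty$ and $Q(L)\to\infty$.

The next proof shrinks a convex set towards one of its points and compares volumes. This device is familiar from regret bounds for universal portfolios [11].

**Lemma 2.** *We have $q(L)\ge cQ(L)$. If $V$ is intermediate, then $q(L)\ge(k-o(1))Q(L)$.*

**Proof.** Let $\nu\in(0,1]$ satisfy $\Pr(|\xi|>r)\le Cr^{-\nu}$. We can always take $\nu=\min(1,a-k)$. For intermediate $V$ we take $\nu=1$ and allow constants to depend on $V$.

Fix $2\le r\le L$. For $|u|\le r^\nu/2$,
$$\mathbb E[V(\xi-u)-V(\xi)]\le V(r)+C|u|\Pr(|\xi|>r/2)\le V(r)+C=:R.$$
Inside a ball of diameter $r^\nu/2$ in $\Theta$, choose $N\ge cr^{k\nu}$ parameters $\theta_i$ separated by a sufficiently large constant. Their pairwise divergences are at most $R$. There are disjoint balls $B_i$ such that $B_i$ has probability at least $1/2$ under $p(\cdot,\theta_i)$.

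Consider a regular summary of length $q$. Put $s_i=\mathbf s(\theta_i)$ and $K=\operatorname{conv}\{s_i\}$. For $0<t\le1$, put $K_i=s_i+t(K-s_i)$. On $K_i$, convexity gives $KL(s_i,s)\le tR$. The data processing inequality then gives
$$tR\ge-\tfrac12\log\int_{B_i}g(z,s)\,dz-\log2,$$
so that $\int_{B_i}g(z,s)\,dz\ge\frac14e^{-2tR}$. Since the $B_i$ are disjoint, no point lies in more than $4e^{2tR}$ of the $K_i$. Comparing volumes in the affine hull of $K$ yields $Nt^q\le4e^{2tR}$.

Take $t=\varepsilon/(2+V(r)/\log r)$ with $0<\varepsilon<1$. Then
$$q\ge\frac{(k\nu-2\varepsilon)\log r-C}{\log(2+V(r)/\log r)+\log(1/\varepsilon)}. \tag{10}$$
The choice $\varepsilon=\nu/4$, together with $q\ge1$, proves the first claim. If $V$ is intermediate, the maximizing $r$ in (2) tends to infinity. Then (10) gives $q\ge(k-2\varepsilon-o(1))Q(L)$ for each $\varepsilon$. □

This proof uses no continuity of $\mathbf s$. It needs convexity of $KL(s_0,\cdot)$ only for $s_0$ in the original model.

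## 5. Minimal length for location models

The upper bound uses two groups of coordinates. The first confines the mass of $e^{-E_z(s)}$ near one point and accounts for the growth in $L$. The second, whose size is independent of $L$, makes that mass strictly less than one. Throughout, put
$$Q=Q(L),\qquad\delta=\min\{1,(a-k)/4\},\qquad\|z\|_N=\operatorname{dist}(z,N\mathbb Z^k).$$

The first lemma adapts Assouad's multiscale embedding [12], with control of the leading constant in the dimension.

**Lemma 3.** *For $0<\varepsilon\le1$ and $Q\ge1$ there is a continuous map $\psi:\mathbb R\to\mathbb R^d$, with $d\le(1+\varepsilon)Q+4$, such that for $r=|t-t'|$,*
$$\|\psi(t)-\psi(t')\|_\infty\le C_\varepsilon\min(r,r^{1/Q}),$$
$$\|\psi(t)-\psi(t')\|_\infty\ge1+Q^{-1}\log r\quad\text{if }r\ge1.$$
*The constant $C_\varepsilon$ depends only on $\varepsilon$.*

**Proof.** Choose an even $m\ge512$ such that $\Lambda=m^2/4$ satisfies $\log(8m)/\log\Lambda\le(1+\varepsilon)/2$. Let $h:\mathbb R\to[0,m]^2$ traverse a Hamiltonian cycle of the $m\times m$ grid periodically, at unit speed. Disjoint grid edges are at sup-distance at least one. Hence $\|h(t)-h(t')\|_\infty\ge1$ whenever $2\le|t-t'|\le2\Lambda$.

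Put $n=\lceil(1+\varepsilon)Q/2\rceil+1$ and $A=(8m)^{1/n}$. Let $\psi$ consist of the $n$ planar blocks
$$\psi_i(t)=\sum_{j\ge0,\ j\equiv i\ (\mathrm{mod}\ n)}A^j\big[h(2t/\Lambda^j)-h(0)\big].$$
Suppose $\Lambda^j\le r\le\Lambda^{j+1}$. The $j$th term changes by at least $A^j$. In the same block, the earlier terms together change by at most $mA^j/(8m-1)\le A^j/4$. The later terms change by at most
$$2\Lambda A^j\sum_{l\ge1}(8m/\Lambda^n)^l\le128A^j/m\le A^j/4.$$
So the increment of $\psi$ is at least $A^j/2$. Since $A\le\Lambda/2$, every block changes by at most $2mA^j+4A^{j+1}$. For $r\le1$, every block changes by at most $4r$.

For $r\ge1$ the increment is therefore comparable to $r^\sigma$, where $\sigma=\log A/\log\Lambda$, with constants depending only on $m$. We have $1/(6Q)\le\sigma\le1/Q$ and $r^\sigma\ge1+\sigma\log r$. Multiplying $\psi$ by a constant completes the proof. □

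We also use the Johnson–Lindenstrauss lemma [13]: for $0<\varepsilon<1$, any $n\ge2$ points of a Hilbert space can be mapped into $\mathbb R^d$, with $d=O(\varepsilon^{-2}\log n)$, so that squared distances change by factors in $[1-\varepsilon,1]$.

**Lemma 4.** *There are a smooth map $v:\mathbb R^k\to\mathbb R^d$ and a constant $C_0$ with the following property. If $\gamma$ includes the coordinates of $v$, then for each $s\in K$ there is $y\in\mathbb R^k$ with*
$$\int(1+|z-y|)^\delta e^{-E_z(s)}dz\le C_0. \tag{11}$$
*One can take $d\le CQ$ and $C_0\le C$. If $V$ is intermediate and $0<\varepsilon\le1$, then for large $L$ one can take $d\le(k+C\varepsilon)Q$, with $C_0$ independent of $L$.*

**Proof.** It suffices to construct an arbitrary map $v$ and prove (11) for measures on a finite $1$-net of $\Theta$. Indeed, we can interpolate its values on the net by a smooth partition of unity supported in balls of radius two. Each measure on $\Theta$ then induces a measure on the net with the same mean of $v$, and $\int\ell_z\,d\lambda$ changes by at most $C$.

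(1) *Large distances.* Let $R=e^{\kappa Q}$, with $\kappa>0$ chosen below. With $\psi$ from Lemma 3, applied to each coordinate, set
$$w(\theta)=2a(1+\kappa)Q\,\big(\psi(\sqrt k\,\theta^{(i)}/R)\big)_{i=1}^k.$$
For $r=|\theta-\theta'|$, Lemma 3 gives
$$\|w(\theta)-w(\theta')\|_\infty\ge2a\log r\quad\text{if }r\ge R. \tag{12}$$
It also bounds this increment above by $C_1(1+\kappa)Q\min\{r/R,(r/R)^{1/Q}\}$, where $C_1$ depends only on $k,a,\varepsilon$. We claim that
$$\|w(\theta)-w(\theta')\|_\infty\le V(r)+C_{\varepsilon,\kappa}\quad\text{if }r\le L. \tag{13}$$
For $r\le\max(2,\sqrt R)$, this holds because $Qe^{-\kappa Q/2}$ is bounded. Otherwise put $t=(\log r)/Q\ge\kappa/2$. It suffices to show that
$$C_1(1+\kappa)e^{t-\kappa}/t\le V(r)/\log r. \tag{14}$$
By (2), the right side is at least $e^t-2$.

In the general case, take $\varepsilon=1$ and $\kappa=\max\{4,\log(5C_1)\}$. The left side of (14) is then at most $e^t/2\le e^t-2$.

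In the intermediate case, take $\kappa=\varepsilon$. The same bound holds for $t\ge\max(2,4C_1)$. For smaller $t$ the left side is bounded, while the right side tends to infinity because $r\ge\sqrt R\to\infty$. This proves (13) for large $L$. In this case, additive constants below may depend on $\varepsilon$.

Given $s$, let $\bar w$ be the corresponding mean of $w$, and let $\theta_1\in\Theta$ minimize $\|w(\theta)-\bar w\|_\infty$. Let $\bar z$ be the nearest point of $\Theta$ to $z$. For $\theta\in\Theta$, the distance $|z-\theta|$ is at least both $|z-\bar z|$ and $|\bar z-\theta|$. Hence $E_z(s)\ge V(z-\bar z)-C$. By (13) and convexity of the norm, also
$$E_z(s)\ge\|w(\bar z)-\bar w\|_\infty-C\ge\tfrac12\|w(\bar z)-w(\theta_1)\|_\infty-C.$$
One of $|z-\bar z|$ and $|\bar z-\theta_1|$ is at least $|z-\theta_1|/2$. Thus (8) and (12) give
$$E_z(s)\ge a\log|z-\theta_1|-C\quad\text{outside }J=\{z:|z-\theta_1|\le2R\}. \tag{15}$$

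(2) *Small distances.* Put $N=\lceil8R\rceil$ and $W(z)=\log(1+\|z\|_N)$. Let $\iota(z)=\frac N{2\pi}(e^{2\pi iz_j/N})_{j\le k}$. Then
$$\log(1+|\iota(z)-\iota(z')|^2)=2W(z-z')+O(1).$$
The left side is a squared Hilbert distance [14], because $\log(1+x)=\int_0^\infty(1-e^{-tx})e^{-t}\,dt/t$ and Gaussian kernels are positive definite. Apply the Johnson–Lindenstrauss lemma to the $N^k$ integer points of the torus, rescale, and extend by rounding. We obtain a map $u$ with at most $C\log N$ coordinates such that
$$(a-\delta)W(z-z')-C\le|u(z)-u(z')|^2\le aW(z-z')+C.$$
By (8), the last expression is at most $V(z-z')+C$.

Take $v=(w,u,|u|^2)$. The integral $\int|u(z)-u(\theta)|^2d\lambda$ is determined by $s$. Fix one representing measure $\lambda$ and put $H(z)=\int W(z-\theta)\,d\lambda$. Then $E_z(s)\ge(a-\delta)H(z)-C$.

Let $y$ minimize $H$ on $J$. For $z\in J$, the triangle inequality for $W$ gives
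$$\log(1+|z-y|)=W(z-y)\le H(z)+H(y)\le2H(z).$$
The ball $J$ lies in one period cell. By Jensen's inequality and $a-3\delta>k$,
$$\int_J(1+|z-y|)^\delta e^{-E_z(s)}dz\le C\int\!\!\int_J(1+\|z-\theta\|_N)^{-(a-3\delta)}dz\,d\lambda\le C.$$
Outside $J$, use (15) and $1+|z-y|\le3|z-\theta_1|$. This proves (11). The dimension is at most $k((1+\varepsilon)Q+4)+C(\kappa Q+1)$, where $C$ depends only on $k$ and $a$. □

For the second group of coordinates we need a trigonometric polynomial that returns to zero only very slowly. We use Perron's theorem [15]: if $1,\omega_1,\dots,\omega_m$ form a basis of a real number field, then $\max_j\operatorname{dist}(n\omega_j,\mathbb Z)\ge c|n|^{-1/m}$ for some $c>0$ and all integers $n\ne0$.

Put $\beta=\delta/8$, take $m=\lceil2/\beta\rceil$ and $\omega=2^{1/(m+1)}$, and define
$$b(t)=c_m\sum_{i=1}^k\sum_{j=0}^m\big(1-\cos(2\pi\omega^jt_i)\big),$$
with $c_m$ chosen so that $\nabla^2b(0)=I$. Apply Perron's theorem to the integer nearest the largest coordinate of $t$. This gives the first of the bounds
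$$c\min(|t|^2,|t|^{-\beta})\le b(t)\le C\min(1,|t|^2),\qquad|\nabla b|^2\le Cb; \tag{16}$$
the others are elementary.

A *trigonometric space* is the span of finitely many pairs $\cos(\zeta\cdot t)$, $\sin(\zeta\cdot t)$ with $\zeta\in\mathbb R^k$. Such a space is invariant under translations.

**Lemma 5.** *There is a trigonometric space $\mathcal T$ of dimension at most $C$ with the following property. For each $L$ there are functions $f_z\in\mathcal T$, whose coefficients are smooth in $z$ and bounded together with each derivative, such that*
$$f_z(t)\le V(z-t)-V(z)\quad\text{for }|t|\le L+1, \tag{17}$$
$$|f_z(t)+\nabla V(z)\cdot\nabla b(t)|\le C(1+|z|)^\beta(1+V(z))\,b(t), \tag{18}$$
$$\int p_0(z)f_z(t)\,dz\ge c\,b(t). \tag{19}$$
*The bounds on the coefficients may depend on $L$ and $V$.*

**Proof.** By radial symmetry, $\int p_0\nabla^2V=\mu I$ for a scalar $\mu$. Put
$$B_z=-\nabla V(z)\cdot\nabla b+\tfrac12\nabla b^T(\nabla^2V(z)-\mu I)\nabla b,\qquad G_z(t)=\frac{V(z-t)-V(z)-B_z(t)}{b(t)}.$$
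Then $|B_z|\le C$ and $\int p_0B_z\,dz=0$. Taylor's formula gives $G_z(t)=\mu+O(|t|)$ near zero, uniformly in $z$; set $G_z(0)=\mu$. On $|t|\le R$, the function $G$ thus has a bound and a modulus of continuity depending only on $R,k,a,M$. By (9) and (16),
$$\int p_0G_z(t)\,dz\ge c\quad\text{for all }t. \tag{20}$$

The condition $rV'(r)\ge a$ provides a constant $C_2$ such that $G_z(t)\ge1$ whenever $|t|\ge C_2(1+|z|)$. Using (16) for the remaining $t$, we obtain
$$G_z(t)\ge-\kappa_0(z),\qquad\kappa_0(z)=C(1+|z|^2)^{\beta/2}(1+V(z)).$$
By (8), $p_0\kappa_0\le C(1+|z|)^{-k-\delta}$. We also have $G_z(t)\ge-C_L$ for $|t|\le L+1$. Since $\kappa_0\to\infty$, there is a smooth function $\kappa_L$, constant outside a compact set, with $\min(\kappa_0,C_L)\le\kappa_L\le\kappa_0$.

Let $0\le\chi\le1$ be a smooth cutoff, equal to one on $|z|\le X$ and supported in $|z|\le X+1$, where $X\ge1$. There is a constant $R_1$, independent of $X$, such that for $|t|\ge R_1$,
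$$b(t)\int p_0\chi G_z(t)\,dz\ge\int_{|z|\le1}p_0(z)V(z-t)\,dz-C\ge1.$$
For $|t|\le R_1$, use (20) and the boundedness of $G$. It follows that there are constants $c_2\in(0,1/2]$ and $X$ for which
$$\int p_0\chi G_z(t)\,dz\ge c_2\ \text{ for all }t,\qquad\int p_0\chi\ge\frac12,\qquad\int p_0(1-\chi)\kappa_0\le\frac{c_2}4. \tag{21}$$

Now restrict to $|z|\le X+1$. Let $N\ge1$ be a constant that bounds $G$ on $|t|\le C_2(X+2)$. The function $\min(G,N)$ equals $G$ on that range and is at least one outside it, so it also satisfies the first inequality in (21). Moreover, it equals $N$ for $|t|\ge R_2$, for a suitable constant $R_2$.

Extend $\min(G,N)$ periodically in $t$ from $[-R_2,R_2]^k$. The extension is continuous, is at most $G$, and still satisfies the first inequality in (21). Approximate it from below, within $c_2/4$, by a function $T_z(t)$ that is polynomial in $z$ and trigonometric in $t$. The degree can be bounded in terms of $k,a,M$. Finally, put
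$$f_z=B_z+b\,\big[\chi(z)T_z-(1-\chi(z))\kappa_L(z)\big].$$
The bracket is at most $G_z$ on $|t|\le L+1$, which gives (17). Inequality (18) follows from (16), and (19) follows from (21). All the $f_z$ lie in one trigonometric space of bounded dimension. □

**Theorem 3 (Minimal length of a regular summary).** *For every $V\in\mathcal V(k,a,M)$ and $L\ge2$,*
$$c\,Q(L)\le q(L)\le q^*(L)\le C\,Q(L),$$
*where $c,C>0$ depend only on $k,a,M$. If moreover $V(r)/\log r\to\infty$ and $Q(L)\to\infty$, then*
$$q(L)\sim q^*(L)\sim k\,Q(L)\qquad(L\to\infty).$$

**Proof.** Lemma 2 gives the lower bounds. For the upper bounds, take $v,d,C_0$ from Lemma 4. We show that $q^*(L)\le d+C$, where constants may now also depend on $C_0$. They do not depend on $L$ or on the number $P$ introduced next.

Let $P$ be large. The functions $\theta\mapsto V(\|z-\theta\|_P)$ are periodic and uniformly Lipschitz. By Fejér approximation, they all lie within $1/P$ of a trigonometric space $\mathcal T_P$ whose dimension depends only on $P,k,M$. Let $\gamma(\theta)$ list $\theta$, $v(\theta)$, and bases of $\mathcal T$ and $\mathcal T_P$. Let $\Theta'$ have diameter $L+1$.

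By (16), (17) and (19), condition (B) of Theorem 1 holds with
$$F_{z,\theta}(\gamma(\theta'))=f_{z-\theta}(\theta'-\theta).$$
To prove (A), suppose that $Z(s)\ge1$. We show that $s\in\Gamma$ once $P$ is a sufficiently large constant.

(1) *A tight representing measure.* By (11), the function $e^{-E_z(s)}$ has mass at least $1/2$ within a bounded distance of $y$. Hence $E_z(s)\le C$ at some such point. Move $y$ to that point, which changes (11) by a constant factor, and let $\lambda$ attain $E_y(s)$. By (8),
$$\int\log(1+|\theta-y|)\,d\lambda\le C. \tag{22}$$

(2) *The measure is close to a point mass.* Put $p_P(z)=c_Ve^{-V(\|z\|_P)}\ge p_0(z)$. Its integral over a period cell is at most one. Since $\gamma$ includes a basis of $\mathcal T_P$,
$$E_z(s)\ge-\int\log p_P(z-\theta)\,d\lambda-2/P.$$
Let $\mathcal A_P(\theta,\theta')\le1$ be the integral of $\sqrt{p_P(z-\theta)p_P(z-\theta')}$ over a cell. Apply the argument of (1) on the cell centered at $y$, and apply (11) outside it. This gives
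$$1\le Z(s)\le e^{2/P}\iint\mathcal A_P\,d\lambda\,d\lambda+CP^{-\delta}.$$

If $|\theta-\theta'|\le P/4$, both periodic densities agree with the original ones on $|z-\theta|\le P/4$. Cauchy–Schwarz and (8), applied on the rest of the cell centered at $\theta$, give $\mathcal A_P\le\mathcal A+CP^{-\delta}$. By (22), the remaining pairs have $\lambda\otimes\lambda$-measure at most $C/\log P$. Therefore (9) yields
$$\iint\min(1,|\theta-\theta'|^2)\,d\lambda\,d\lambda\le C/\log P.$$

Choose $\theta'\in\Theta$ for which the inner integral obeys this bound. The function $u\mapsto\int b(\theta-u)\,d\lambda(\theta)$ is at most $C/\log P$ at $\theta'$. For large $P$, half the mass of $\lambda$ lies within $1/2$ of $\theta'$, so this function is at least $c$ on $|u-\theta'|=1$. It therefore has an interior minimizer $\theta_*$ on the ball $|u-\theta'|\le1$.

By (22), $|\theta_*-y|\le C$. Translate so that $\theta_*=0$. Then $|\theta|\le L+1$ on $\Theta$, and
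$$\int\nabla b\,d\lambda=0,\qquad\eta:=\int b\,d\lambda\le C/\log P. \tag{23}$$

(3) *The measure is a point mass.* Suppose $\eta>0$. The number $e_z=\int f_z\,d\lambda$ is the same for all measures representing $s$. Hence (17) gives $e^{-E_z(s)}\le p_0(z)e^{-e_z}$. By (18), (19) and (23),
$$|e_z|\le C\eta(1+|z|)^\beta(1+V(z)),\qquad\int p_0e_z\,dz\ge c\eta.$$
Put $r=\eta^{-2/\delta}$. On $|z|>r$, the integrals of $e^{-E_z(s)}$ and of $p_0|e_z|$ are both at most $Cr^{-\delta}=C\eta^2$. On $|z|\le r$ we have $|e_z|\le C\eta^{3/4}(1+V(z))$. Using $e^{-x}\le1-x+x^2e^{|x|}$, we obtain
$$Z(s)\le1-c\eta+C\eta^2+C\eta^{3/2}\int p_0(1+V)^2e^{C\eta^{3/4}(1+V)}dz.$$
By (8), the last integral is bounded for small $\eta$. Thus $Z(s)<1$ whenever $\eta$ is below a fixed constant. By (23), a sufficiently large constant $P$ ensures this, and we have a contradiction.

Hence $\eta=0$. Since $b$ vanishes only at the origin, $\lambda$ is a point mass and $s\in\Gamma$. Theorem 1 now gives
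$$q^*(L)\le d+k+\dim\mathcal T+\dim\mathcal T_P+1.$$
The terms after $d$ are bounded independently of $L$. The two estimates of $d$ in Lemma 4, with $\varepsilon\to0$ in the second, finish the proof. □

**Example 2.** For Student noise with $\nu>0$ degrees of freedom, $V(r)=\frac{\nu+k}2\log(1+r^2/\nu)$, so $Q(L)\asymp\log L$. The Cauchy location model lies in no finite-dimensional exponential family, even on a short interval. Yet on an interval of length $L\ge2$ it lies exactly in a family with $O(\log L)$ parameters and strongly concave log-likelihood, and this order is optimal. On the whole line it has no regular summary.

**Example 3.** Barron's robust losses [16], in dimension one, are
$$V_\alpha(r)=\frac{2-\alpha}\alpha\Big[\Big(1+\frac{r^2}{2-\alpha}\Big)^{\alpha/2}-1\Big],\qquad0<\alpha\le1.$$
They all belong to one class $\mathcal V(1,3/2,M)$. For $r\ge2$ we have $V_\alpha(r)\asymp(r^\alpha-1)/\alpha$, and hence $\log(2+V_\alpha(r)/\log r)\asymp1+\alpha\log r$. The minimal length has order $\min(1/\alpha,\log L)$, uniformly in $\alpha$ and $L$.

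Table 1 adds two intermediate cases, obtained by substitution in (2).

**Table 1.** Minimal lengths, with $\langle r\rangle=(e^2+r^2)^{1/2}$.

| Noise | $q(L)$ and $q^*(L)$ |
|---|---|
| Student, including Cauchy | $\asymp\log L$ |
| $V=\log^\tau\langle r\rangle-1$, $\tau>1$ | $\sim\dfrac{k\log L}{(\tau-1)\log\log L}$ |
| $V=\exp(\log^\tau\langle r\rangle)-e$, $0<\tau<1$ | $\sim k(\log L)^{1-\tau}$ |
| Barron's $V_\alpha$, $k=1$, $0<\alpha\le1$ | $\asymp\min(1/\alpha,\log L)$ |

## 6. Conclusion

Regular summaries reach well beyond exponential families. Under bounded scores, every identifiable model with nonsingular information has one, and its log-likelihood can be made strongly concave. For the radial location models of Definition 3, the order of the number of parameters required is given by the explicit function (2) of the tail and the parameter range.

Two questions remain.

(1) For Student noise we have determined the order of $q(L)$, but not whether $q(L)/\log L$ converges.

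(2) The family (7) depends on $L$, may be discontinuous in $z$, and comes with no useful bound on its condition number. It would be valuable to know whether well-conditioned summaries of the same length exist, and whether Theorem 2 extends to unbounded scores such as those of Gaussian noise.
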